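# Exact Output-Feedback Stabilization Criteria for Linear Aperiodic Impulsive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize when a linear impulsive system with dwell-times in $[T_{\min},T_{\max}]$ can be exponentially stabilized by a linear output-feedback controller that jumps together with the plant. The controller order is free. Its matrices may be required to be constant, to depend on the clock, or to depend on the clock and a prescribed number of past dwell-times. For each class we give a hierarchy of parameter-dependent linear matrix inequalities (LMIs) which is feasible at some level if and only if a stabilizing controller exists. Level $N$ yields the best decay rate of the class up to $\log(r)/(2NT_{\min})$, where $r$ is at most the plant order. This bound is sharp up to the factor $T_{\max}/T_{\min}$. For clock-dependent controllers, the first level is equivalent to the criteria of Holicki and Scherer. Causal nonlinear controllers cannot exceed the supremum of the rates over all these classes.

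## 1. Introduction

Linear impulsive systems combine a differential equation with resets of the state, and they are a standard model for control loops with irregular sampling. For jumps that obey a range dwell-time condition, Briat (2013) gave a stability test in terms of clock-dependent LMIs. Holicki and Scherer (2020) turned this test into output-feedback design criteria. Their main result (Theorems 3 and 4 there) decides whether some controller with clock-dependent matrices makes the closed loop pass the test. Since the test is only sufficient for stability, a negative answer does not exclude a stabilizing controller. For controllers with constant matrices, their Theorem 6 gives a more restrictive sufficient condition.

In this paper we characterize the existence of stabilizing controllers in both classes, and also in the classes that use finitely many past dwell-times. No form is imposed on the closed-loop Lyapunov function. The conditions are convex and constructive, and their error at each level has an a priori bound involving only $T_{\min}$ and two ranks. In particular, this bounds the conservatism of the earlier design. The main device is a realization which stores monomials of the dwell-times in the controller state. Raising the level therefore increases the controller order but leaves the scheduling unchanged.

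The closest exact synthesis results concern switched systems with finitely many modes. Lee and Dullerud (2006) and Lee and Khargonekar (2009) obtain LMI hierarchies in which the number of modes stored by the controller grows with the level. Blanchini and Miani (2003) and Blanchini et al. (2009) develop duality, higher-order linear compensators and a separation principle based on bilinear conditions. We adopt their compensator architecture. Alves Lima et al. (2025) prove that LMIs indexed by "feedback trees" are exact for state feedback. Our LMIs have the same tree pattern, and Lemma 6 adapts their passage from trajectories to Lyapunov matrices. The level in their proof depends on the overshoot of an unknown controller, whereas ours does not. Superposition of nonlinear strategies appears in Alves Lima et al. (2026). Error bounds from John's ellipsoid are known in stability analysis (Ando and Shih, 1998; Blondel et al., 2005; Philippe et al., 2016), and we extend them to synthesis. For impulsive systems, exact analysis conditions are given by Briat et al. (2026), and a design by differential LMIs for sampled-data loops by Geromel et al. (2019).

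**Outline.** Section 2 collects two analysis facts. Section 3 contains the synthesis results and the controller construction. Section 4 treats sampled-data systems, and Section 5 solves an example in closed form. The longer proofs are in the appendix.

**Notation.** We write $\|x\|_P^2=x^TPx$, and $\dagger$ denotes the pseudoinverse. Inequalities between empty matrices are void. For $h=(h_1,h_2,\dots)$ we set $S^kh:=(h_{k+1},h_{k+2},\dots)$. Irrelevant blocks are marked by $\bullet$.

## 2. Analysis

Fix $0<T_{\min}<T_{\max}$ and consider impulse instants $t_k=h_1+\dots+h_k$, $t_0=0$, with

$$h_k\in\mathbb T:=[T_{\min},T_{\max}]\quad\text{for all }k. \tag{1}$$

The scheduling signal of *memory* $m\in\mathbb N_0$ is the vector with $m$ entries

$$\vartheta(t):=(t-t_k,\,h_k,\dots,h_{k-m+2})\quad\text{for }t\in[t_k,t_{k+1}), \tag{2}$$

where $h_0,h_{-1},\ldots\in\mathbb T$ are arbitrary initial values. It is empty for $m=0$ and equals the clock for $m=1$. For continuous maps $\mathcal A,\mathcal A_J$ we consider

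$$\dot x(t)=\mathcal A(\vartheta(t))x(t),\qquad x(t_k)=\mathcal A_J(\vartheta(t_k^-))x(t_k^-),\quad k\in\mathbb N. \tag{3}$$

This system has *rate* $\gamma\in\mathbb R$ if there is an $M$ with $\|x(t)\|\le Me^{-\gamma t}\|x(0)\|$ for all $t\geq0$, all $x(0)$ and all dwell-times in $\mathbb T$. It is *stable* if it has a positive rate.

We call a continuous family $H(\tau)$, $\tau\in\mathbb T$, *contractive* if $H(\tau)^TPH(\tau)\prec P$ on $\mathbb T$ for a single $P\succ0$. The following test is essentially due to Briat (2013).

**Lemma 1.** *Let $m\le1$ and $\dot\Psi=\mathcal A\Psi$, $\Psi(0)=I$. The family $\mathcal A_J(\tau)\Psi(\tau)$ is contractive if and only if some symmetric $\mathcal X\in C^1$ satisfies*

$$\mathcal X\succ0,\ \ \dot{\mathcal X}+\mathcal A^T\mathcal X+\mathcal X\mathcal A\prec0\ \text{ on }[0,T_{\max}],\qquad \mathcal A_J^T\mathcal X(0)\mathcal A_J\prec\mathcal X\ \text{ on }\mathbb T. \tag{4}$$

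*In this case (3) is stable.*

Indeed, (4) gives contractivity with $P=\mathcal X(0)$. Conversely, solve $\dot{\mathcal X}+\mathcal A^T\mathcal X+\mathcal X\mathcal A=-\varepsilon I$ with $\mathcal X(0)=P$ and small $\varepsilon>0$.

We also need to run (3) backwards, which turns past dwell-times into future ones. For $h\in\mathbb T^{\mathbb N}$ let

$$\sigma_j(\tau):=(h_j-\tau,\,h_{j+1},\dots,h_{j+m-1}),$$

which is empty for $m=0$. Given maps $F,F_J$ and an initial value $\bar\zeta_0$, consider for $j\in\mathbb N$ the recursion

$$\zeta_j(0)=F_J(\sigma_j(0))\bar\zeta_{j-1},\qquad \dot\zeta_j(\tau)=F(\sigma_j(\tau))\zeta_j(\tau),\qquad \bar\zeta_j:=\zeta_j(h_j). \tag{5}$$

**Lemma 2.** *System (3) has rate $\gamma$ if and only if (5) with $F=\mathcal A^T$, $F_J=\mathcal A_J^T$ satisfies $\|\bar\zeta_k\|\le Me^{-\gamma t_k}\|\bar\zeta_0\|$ for some $M$ and all $k,h,\bar\zeta_0$.*

**Proof.** The map $\bar\zeta_0\mapsto\bar\zeta_k$ is the transpose of $x(0)\mapsto x(t_k)$ for the dwell-times $h_k,\dots,h_1$, in this order, and the initial memory $h_{k+1},h_{k+2},\dots$. Transition matrices between consecutive jumps are uniformly bounded. ∎

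## 3. Synthesis

### 3.1 Linear Controller Design

We consider the plant with state $x(t)\in\mathbb R^n$ given by

$$\begin{aligned}\dot x(t)&=Ax(t)+Bu(t), & y(t)&=Cx(t),\\ x(t_k)&=A_Jx(t_k^-)+B_Ju_J(k),\quad & y_J(k)&=C_Jx(t_k^-).\end{aligned} \tag{6}$$

A *controller of memory* $m$ has any finite order and the form

$$\begin{pmatrix}\dot x_c\\u\end{pmatrix}=\begin{pmatrix}A^c&B^c\\C^c&D^c\end{pmatrix}\begin{pmatrix}x_c\\y\end{pmatrix},\qquad \begin{pmatrix}x_c(t_k)\\u_J(k)\end{pmatrix}=\begin{pmatrix}A_J^c&B_J^c\\C_J^c&D_J^c\end{pmatrix}\begin{pmatrix}x_c(t_k^-)\\y_J(k)\end{pmatrix}, \tag{7}$$

with matrices depending continuously on $\vartheta(t)$ and $\vartheta(t_k^-)$, respectively. The closed loop has the form (3). The cases $m=0$ and $m=1$ are the impulsive LTI and LTV controllers of Holicki and Scherer (2020). Let $\gamma_m^*\in\mathbb R\cup\{\infty\}$ be the supremum of the closed-loop rates achievable with memory $m$.

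Our conditions consist of one LMI system, applied to each of the two data sets

$$\mathcal D:=(A,B,A_J,B_J),\qquad \mathcal D':=(A^T,C^T,A_J^T,C_J^T).$$

Let $U$ and $U_J$ be basis matrices of $\ker B^T$ and $\ker B_J^T$, and put $\ell:=\max\{m-1,0\}$. The system $\mathcal L(\mathcal D,m,N)$ of *level* $N\in\mathbb N$ has the following symmetric $n\times n$ unknowns:

- a continuous map $\bar Y_0(h)$ depending only on $h_1,\dots,h_\ell$;
- maps $Y_j(\tau,h)$, $j=1,\dots,N$, depending only on $\tau$ and $h_1,\dots,h_{j-1+m}$, such that $Y_j$ and $\dot Y_j:=\partial_\tau Y_j$ are continuous.

With $\bar Y_j(h):=Y_j(h_j,h)$, it requires

$$\bar Y_0\succ0,\qquad Y_j\succ0, \tag{8a}$$

$$U^T\big(\dot Y_j-AY_j-Y_jA^T\big)U\succ0, \tag{8b}$$

$$U_J^T\big(Y_j(0,h)-A_J\bar Y_{j-1}(h)A_J^T\big)U_J\succ0, \tag{8c}$$

$$\bar Y_N(h)\prec\bar Y_0(S^Nh) \tag{8d}$$

for $j=1,\dots,N$, all $h_1,\dots,h_{N+\ell}\in\mathbb T$ and all $\tau\in[0,h_j]$.

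We set $r(\mathcal D):=\max\{1,\operatorname{rank}(U_J^TA_J)\}$. Thus $r(\mathcal D')=\max\{1,\operatorname{rank}(A_JV_J)\}$ for a basis matrix $V_J$ of $\ker C_J$. Let $r:=\max\{r(\mathcal D),r(\mathcal D')\}\le n$. Finally, $\gamma_{m,N}$ is the supremum of all $\gamma$ for which $\mathcal L(\mathcal D,0,N)$ and $\mathcal L(\mathcal D',m,N)$ are feasible with $A+\gamma I$ in place of $A$.

**Theorem 3.** *Let $m\in\mathbb N_0$. A stabilizing controller of memory $m$ for (6) exists if and only if $\mathcal L(\mathcal D,0,N)$ and $\mathcal L(\mathcal D',m,N)$ are feasible for some $N$. More precisely:*

*(a) If both systems are feasible, possibly at different levels, then the controller (16) below is stabilizing.*

*(b) If a controller of memory $m$ achieves a rate $\gamma>0$, then $\mathcal L(\mathcal D,0,N)$ is feasible whenever $2\gamma NT_{\min}>\log r(\mathcal D)$, and $\mathcal L(\mathcal D',m,N)$ is feasible whenever $2\gamma NT_{\min}>\log r(\mathcal D')$.*

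*(c) For every $N\in\mathbb N$,*

$$\gamma_{m,N}\le\gamma_m^*\le\gamma_{m,N}+\frac{\log r}{2NT_{\min}}. \tag{9}$$

The two LMI systems are decoupled, and the memory enters only the second one. Scheduling is therefore needed only for estimation. The next result identifies the first level.

**Theorem 4.** *Let $m\in\{0,1\}$. The systems $\mathcal L(\mathcal D,0,1)$ and $\mathcal L(\mathcal D',m,1)$ are feasible if and only if some controller of memory $m$ renders (4) feasible for the closed loop.*

For $m=1$, level one is thus equivalent to Theorems 3 and 4 of Holicki and Scherer (2020). By (9), their design loses at most $\log(r)/(2T_{\min})$ in rate, and nothing if $r=1$. For $m=0$, level one is feasible whenever the conditions of their Theorem 6 are, since those imply (4). The higher levels cannot be dispensed with.

**Proposition 5.** *For every interval $\mathbb T$ and every integer $r\ge2$ there is a plant with this value of $r$ such that*

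$$\gamma_m^*\ge0\quad\text{and}\quad\gamma_{m,N}\le-\frac{\log r}{2NT_{\max}}\qquad\text{for all }m,N.$$

Replacing $A$ by $A-\varepsilon I$ gives stabilizable plants for which any prescribed finite number of levels is infeasible.

### 3.2 Construction of the Controller

An *$m$-plan* for $\mathcal D$ consists of jump inputs $v_j(h)$ and bounded measurable flow inputs $u_j(\cdot,h)$ on $[0,T_{\max}]$, both depending on $h$ only through $h_1,\dots,h_{j-1+m}$. From an initial value $\bar\xi_0$ it generates

$$\xi_j(0)=A_J\bar\xi_{j-1}+B_Jv_j,\qquad \dot\xi_j=A\xi_j+Bu_j,\qquad\bar\xi_j:=\xi_j(h_j). \tag{10}$$

Note that $\bar\xi_j$ depends only on $h_1,\dots,h_{j+\ell}$. A plan is *continuous* if its inputs are continuous in $(\tau,h)$ for $\tau\le h_j$. A *matrix plan* has $N$ stages, inputs with $n$ columns and $\bar\xi_0=I$. Its final value is denoted by $\Phi(h):=\bar\xi_N(h)$.

**Lemma 6.** *The system $\mathcal L(\mathcal D,m,N)$ is feasible if and only if there are a continuous $\bar Y_0\succ0$, depending only on $h_1,\dots,h_\ell$, and a continuous matrix $m$-plan with*

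$$\Phi(h)\bar Y_0(h)\Phi(h)^T\prec\bar Y_0(S^Nh)\quad\text{for all }h. \tag{11}$$

*The inputs of the plan can be chosen to be polynomials.*

Take such a polynomial plan. Let $\mu(\tau):=(1,\tau,\dots,\tau^d)^T$, so that $\dot\mu=D\mu$ for a constant matrix $D$. Set $\pi_0:=I_n$ and $\pi_j(h):=\mu(h_j)\otimes\pi_{j-1}(h)$. After substituting $h_j=(h_j-\tau)+\tau$ in $u_j$, we can write, for $d$ large enough,

$$u_j(\tau,h)=K_j(\sigma_j(\tau))\big(\mu(\tau)\otimes\pi_{j-1}(h)\big),\qquad v_j(h)=L_j(\sigma_j(0))\pi_{j-1}(h). \tag{12}$$

Here $K_j,L_j$ are polynomial matrices, which are constant if $m=0$.

For the state $\zeta=(\chi_1,\dots,\chi_N,p_1,\dots,p_N)$ with $\chi_j\in\mathbb R^n$ and $p_j\in\mathbb R^{n(d+1)^j}$, define $\dot\zeta=F(\sigma)\zeta$ and $\zeta^+=F_J(\sigma)\zeta$ by

$$\begin{aligned}\dot\chi_j&=A\chi_j+BK_j(\sigma)p_j,&\dot p_j&=(D\otimes I)p_j,\\ \chi_j^+&=A_J\chi_{j-1}+B_JL_j(\sigma)p_{j-1},\quad&p_j^+&=\mu(0)\otimes p_{j-1},\end{aligned} \tag{13}$$

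where $\chi_0:=p_0:=\chi_N$. This system runs $N$ staggered copies of the plan and restarts each copy from its own final state. The reuse of residuals is in the spirit of system level synthesis (Anderson et al., 2019). With

$$\Pi\zeta:=\sum_{j=1}^N\chi_j,\qquad\Gamma\zeta:=\sum_{j=1}^NK_jp_j,\qquad\Gamma_J\zeta:=\sum_{j=1}^NL_jp_{j-1},$$

summing (13) over $j$ gives

$$\Pi F=A\Pi+B\Gamma,\qquad\Pi F_J=A_J\Pi+B_J\Gamma_J. \tag{14}$$

We apply this construction twice. From $\mathcal L(\mathcal D,0,N)$ we get constant matrices $\Pi,F,\Gamma,F_J,\Gamma_J$. From $\mathcal L(\mathcal D',m,N)$ we get five corresponding matrices, whose transposes we call $\Sigma,E,\Lambda,E_J,\Lambda_J$. The matrix $\Sigma$ is constant and injective, and

$$E\Sigma=\Sigma A+\Lambda C,\qquad E_J\Sigma=\Sigma A_J+\Lambda_JC_J. \tag{15}$$

Choose $Z$ such that $\Theta:=\binom{\Pi}{Z}$ is invertible. The controller has the state $(w,z)$. With $\hat\zeta:=\Theta^{-1}\binom{\Sigma^\dagger w}{z}$, it reads

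$$\begin{aligned}\dot w&=E(\vartheta)w+\Sigma Bu-\Lambda(\vartheta)y,&\dot z&=ZF\hat\zeta,&u&=\Gamma\hat\zeta,\\ w^+&=E_J(\vartheta)w+\Sigma B_Ju_J-\Lambda_J(\vartheta)y_J,\quad&z^+&=ZF_J\hat\zeta,\quad&u_J&=\Gamma_J\hat\zeta,\end{aligned} \tag{16}$$

where the right-hand sides in the second row are evaluated at $t_k^-$. This is a controller (7) of memory $m$, whatever the level.

**Remark 7.**

- A feasible system (8) has polynomial solutions: approximate $\bar Y_0$, $Y_j(0,\cdot)$ and $\dot Y_j$ uniformly and integrate. Hence the sum-of-squares relaxations of Scherer and Hol (2006) apply.
- Exactness is paid for by the controller order, since (13) has $nN+n\sum_{j=1}^N(d+1)^j$ states. We give no a priori bound on $d$.

### 3.3 Nonlinear Controllers

A *causal controller* is any rule that determines $u(t)$ and $u_J(k)$ from the measurements and impulse instants up to time $t$ and $t_k$, respectively. We require closed-loop solutions, with measurable inputs, to exist and be unique on every interval $[0,t]$. Such a controller achieves the rate $\gamma$ if there is an $M$ with

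$$\|x(t)\|+\|u(t)\|\le Me^{-\gamma t}\|x(0)\|,\qquad\|u_J(k)\|\le Me^{-\gamma t_k}\|x(0)\| \tag{17}$$

for all $t$, $k$, $x(0)$ and all sequences (1). Let $\gamma_\infty^*$ be the supremum of these rates.

**Theorem 8.** *We have $\gamma_\infty^*=\sup_m\gamma_m^*$. Hence a causal controller with a positive rate exists if and only if $\mathcal L(\mathcal D,0,N)$ and $\mathcal L(\mathcal D',m,N)$ are feasible for some $m$ and $N$. If $\ker C_J\subset\ker A_J$ or if $(A,C)$ is observable, then $\gamma_\infty^*=\gamma_0^*$.*

Section 5 shows that no fixed memory suffices for all plants.

## 4. Application to Sampled-Data Systems

Consider $\dot x=Ax+Bu$ with $x(t)\in\mathbb R^n$, samples $y_J(k)=C_Jx(t_k^-)$ and the zero-order hold $u(t)=u_J(k)$ on $[t_k,t_{k+1})$. With the state $(x,u)$, this is a plant (6) without flow input and flow output, and with the matrices

$$\hat A=\begin{pmatrix}A&B\\0&0\end{pmatrix},\quad\hat A_J=\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad\hat B_J=\begin{pmatrix}0\\I\end{pmatrix},\quad\hat C_J=\begin{pmatrix}C_J&0\end{pmatrix}.$$

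Here $r(\mathcal D)=n$ and $r(\mathcal D')=\max\{1,n-\operatorname{rank}C_J\}$. Moreover, $\ker\hat C_J\subset\ker\hat A_J$ if $C_J$ is injective. Theorems 3 and 8 give the following result.

**Corollary 9.** *For the sampled-data plant, (9) holds with $r=n$, regardless of the number of inputs. If $\operatorname{rank}C_J=n$, then controllers with constant matrices have the same supremal rate as causal controllers.*

## 5. Example

Holicki and Scherer (2020) compare their designs numerically for $T_{\min}=1/4$, $\alpha\in[1,5]$ and

$$A=\begin{pmatrix}1/2&\alpha\\-\alpha&1/2\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad C_J=\begin{pmatrix}1&0\end{pmatrix}.$$

We solve their version without hold, in which $C=0$, $A_J=I$ and $B_J=0$. We also allow the samples to arrive $q\in\mathbb N_0$ jumps late. This is modeled by appending a shift register of length $q$, constant between jumps, to the plant. The original example is $q=0$.

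On $(0,\pi/\alpha)$ define

$$g_\pm(\tau):=\frac{\pm e^{-\tau/2}-\cos\alpha\tau}{\sin\alpha\tau}.$$

**Proposition 10.** *The equation $g_-(T^*)=g_+(1/4)$ has a unique solution $T^*\in(1/4,\pi/\alpha)$. A stabilizing controller of memory $q$ exists if and only if $T_{\max}<T^*$. For $m>q$, one of memory $m$ exists if and only if $T_{\max}<\pi/\alpha$.*

The thresholds, rounded to two decimals, are as follows.

| $\alpha$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $T^*$ | 1.66 | 1.10 | 0.83 | 0.67 | 0.56 |
| $\pi/\alpha$ | 3.14 | 1.57 | 1.05 | 0.79 | 0.63 |

For $q=0$, the gap between impulsive LTI and LTV controllers therefore persists for every controller order and every stability certificate. Varying $q$ shows that each increase of the memory strictly enlarges the set of stabilizable plants.

## 6. Conclusion

We have given necessary and sufficient convex conditions for output-feedback stabilization of linear impulsive systems under a range dwell-time condition. They cover every prescribed controller memory, including constant and clock-dependent matrices, and come with the error bound (9). The controller order is unrestricted and the impulse instants must be observed. Fixed-order design and closed-loop performance are not treated here.

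## References

Alves Lima, T., Della Rossa, M., and Girard, A. (2025). Feedback stabilization of switched systems under arbitrary switching: A convex characterization. arXiv:2506.03759.

Alves Lima, T., Della Rossa, M., and Girard, A. (2026). Feedback stabilization of switched systems: Memory is not needed. arXiv:2605.19709.

Anderson, J., Doyle, J.C., Low, S.H., and Matni, N. (2019). System level synthesis. *Annu. Rev. Control*, 47, 364–393.

Ando, T. and Shih, M.H. (1998). Simultaneous contractibility. *SIAM J. Matrix Anal. Appl.*, 19(2), 487–498.

Blanchini, F. and Miani, S. (2003). Stabilization of LPV systems: State feedback, state estimation, and duality. *SIAM J. Control Optim.*, 42(1), 76–97.

Blanchini, F., Miani, S., and Mesquine, F. (2009). A separation principle for linear switching systems and parametrization of all stabilizing controllers. *IEEE Trans. Autom. Control*, 54(2), 279–292.

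Blondel, V.D., Nesterov, Y., and Theys, J. (2005). On the accuracy of the ellipsoid norm approximation of the joint spectral radius. *Linear Algebra Appl.*, 394, 91–107.

Briat, C. (2013). Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints. *Automatica*, 49(11), 3449–3457.

Briat, C., Ferrante, F., and Prieur, C. (2026). Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: Non-coercive and coercive stability conditions. arXiv:2607.17260.

Geromel, J.C., Colaneri, P., and Bolzern, P. (2019). Differential linear matrix inequality in optimal sampled-data control. *Automatica*, 100, 289–298.

Holicki, T. and Scherer, C.W. (2020). Output-feedback synthesis for a class of aperiodic impulsive systems. *IFAC-PapersOnLine*, doi:10.1016/j.ifacol.2020.12.981. arXiv:1910.03486.

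John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, 187–204.

Lee, J.W. and Dullerud, G.E. (2006). Uniform stabilization of discrete-time switched and Markovian jump linear systems. *Automatica*, 42(2), 205–218.

Lee, J.W. and Khargonekar, P.P. (2009). Detectability and stabilizability of discrete-time switched linear systems. *IEEE Trans. Autom. Control*, 54(3), 424–437.

Philippe, M., Essick, R., Dullerud, G.E., and Jungers, R.M. (2016). Stability of discrete-time switching systems with constrained switching sequences. *Automatica*, 72, 242–250.

Scherer, C.W. and Hol, C.W.J. (2006). Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.*, 107, 189–211.

## Appendix A. Technical Proofs

**Proof of Lemma 6.** Suppose (8) holds. By Finsler's lemma and compactness there is a $\kappa>0$ with $\dot Y_j-AY_j-Y_jA^T+2\kappa BB^T\succ0$ everywhere. Under $u=-\kappa B^TY_j^{-1}\xi$, the function $\xi^TY_j^{-1}\xi$ is therefore nonincreasing along the flow.

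At the $j$-th jump put $P:=Y_j(0,h)^{-1}$ and $v:=-(B_J^TPB_J)^\dagger B_J^TPA_J\xi$. This gain is continuous in $h$, since the rank of $B_J^TPB_J$ is constant. The input $v$ minimizes $\|A_J\xi+B_Jv\|_P^2$, and the minimum is

$$\xi^TA_J^TU_J(U_J^TP^{-1}U_J)^{-1}U_J^TA_J\xi\le\xi^T\bar Y_{j-1}^{-1}\xi$$

by (8c) and a Schur complement. Applied to $\bar\xi_0=I$, these feedbacks generate a continuous matrix $m$-plan with $\Phi^T\bar Y_N^{-1}\Phi\preceq\bar Y_0^{-1}$. Equivalently, $\Phi\bar Y_0\Phi^T\preceq\bar Y_N$, and (8d) gives (11). As (11) is strict on a compact set, it survives uniform approximation of the inputs by polynomials in the same variables.

Conversely, given a continuous plan with (11), set

$$Y_j:=\xi_j\bar Y_0\xi_j^T+\varepsilon b^je^{c\tau}I,\qquad c>2\|A\|,\quad b>\|A_J\|^2e^{cT_{\max}}.$$

For $\varepsilon=0$, the left-hand sides of (8b) and (8c) vanish by (10). The choice of $b,c$ therefore yields (8a)–(8c) for all $\varepsilon>0$. For small $\varepsilon$, (8d) follows from (11). ∎

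We say that $\mathcal D$ *has $m$-plans of rate* $\gamma$ if every $\bar\xi_0\in\mathbb R^n$ admits an infinite $m$-plan for which

$$\sup_{h}\,\sup_{j\ge0}\;e^{\gamma t_j}\max\Big\{\|\bar\xi_j\|,\ \|v_{j+1}\|,\ \sup_\tau\|u_{j+1}(\tau)\|\Big\} \tag{A.1}$$

is finite. No regularity in $h$ or $\bar\xi_0$ is assumed.

**Lemma 11.** *If $\mathcal D$ has $m$-plans of rate $\gamma>0$ and $2\gamma NT_{\min}>\log r(\mathcal D)$, then $\mathcal L(\mathcal D,m,N)$ is feasible.*

**Proof.** Every $x\in\ker(U_J^TA_J)$ is sent to zero by the jump input $v_1=-B_J^\dagger A_Jx$. If $U_J^TA_J=0$, this gives $\Phi=0$ and Lemma 6 applies. Otherwise write $r=r(\mathcal D)$ in this proof, and choose $Q\in\mathbb R^{r\times n}$ with $\ker Q=\ker(U_J^TA_J)$. For a sequence $h$ we abbreviate $a:=(h_1,\dots,h_\ell)$ and $a':=(h_{N+1},\dots,h_{N+\ell})$.

**Step 1: Invariant sets.** Let $\mathcal K(a)$ be the set of initial values that admit an $m$-plan, on the sequences beginning with $a$, for which (A.1) is at most one. Since plans can be superposed, $\mathcal K(a)$ is convex and symmetric. It lies in the unit ball. The plans of the unit vectors show that it contains a ball around zero whose radius does not depend on $a$.

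Take such a plan and fix $h_1,\dots,h_{N+\ell}$. Its stages after the $N$-th, multiplied by $e^{\gamma t_N}$, form a plan on the sequences beginning with $a'$, again with (A.1) at most one. Hence

$$e^{\gamma t_N}\bar\xi_N(h)\in\mathcal K(a'). \tag{A.2}$$

**Step 2: A linear plan.** We use the theorem of John (1948) in the following form. For a bounded, convex, symmetric neighborhood $\mathcal K$ of zero in $\mathbb R^r$, there is an invertible $T$ such that $T\mathcal K$ lies in the unit ball and $\sum_ic_i\omega_i\omega_i^T=I$ for finitely many $c_i>0$ and unit vectors $\omega_i$ in the closure of $T\mathcal K$. Taking traces gives $\sum_ic_i=r$.

Apply this to $Q\mathcal K(a)$ and put $Q_a:=TQ$. By Step 1, $\|Q_a\|$ is bounded uniformly in $a$. Choose $s>1$ with

$$\eta:=s\sqrt r\,e^{-\gamma NT_{\min}}<1.$$

There are $z_i\in s\mathcal K(a)$ with $Q_az_i=\omega_i$. Every $x\in\mathbb R^n$ decomposes linearly as

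$$x=\sum_ic_i(\omega_i^TQ_ax)z_i+x',\qquad x'\in\ker Q,$$

and $\sum_ic_i|\omega_i^TQ_ax|\le\sqrt r\,\|Q_ax\|$ by the Cauchy–Schwarz inequality.

Superpose the plans of the $z_i$ with these coefficients and send $x'$ to zero at the first jump. Since $\ell\le m$, this defines a matrix $m$-plan. Its inputs are bounded uniformly in $h$. By (A.2), $\Phi(h)x\in\eta\|Q_ax\|\,\mathcal K(a')$, so both $\|Q_{a'}\Phi(h)x\|$ and $\|\Phi(h)x\|$ are at most $\eta\|Q_ax\|$.

Choose $\varepsilon>0$ with $\eta^2(1+\varepsilon)<1$ and set $\bar Y_0(h):=(Q_a^TQ_a+\varepsilon I)^{-1}$. Then

$$\Phi(h)^T\bar Y_0(S^Nh)^{-1}\Phi(h)\preceq\eta^2(1+\varepsilon)\bar Y_0(h)^{-1}.$$

Both $\bar Y_0$ and its inverse are uniformly bounded. With $G:=\Phi\bar Y_0$, a Schur complement therefore gives a $c>0$ such that

$$\begin{pmatrix}\bar Y_0(h)&G(h)^T\\G(h)&\bar Y_0(S^Nh)\end{pmatrix}\succeq cI\quad\text{for all }h. \tag{A.3}$$

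**Step 3: Smoothing.** The matrix $G(h)$ is the final value of (10) for the initial value $\bar Y_0(h)$ and the uniformly bounded inputs $v_j\bar Y_0$, $u_j\bar Y_0$. Take a finite grid of $\mathbb T$ with mesh $\delta$ and its piecewise linear hat functions. For a tuple $g$ of $N+\ell$ grid points let $\varphi_g(h):=\prod_i\varphi_{g_i}(h_i)$.

Approximate each of the finitely many functions $u_j(\cdot,g)\bar Y_0(g)$ within $\delta$ in $L^1$ by a continuous one, using equal approximants for equal functions. Then replace the initial value and the inputs by their interpolants $\tilde f(h):=\sum_g\varphi_g(h)f(g)$. Interpolation introduces no dependence on further variables, and

$$\sum_g\varphi_g(h)\bar Y_0(S^Ng)=\tilde Y_0(S^Nh),$$

where $\tilde Y_0$ is the interpolant of $\bar Y_0$.

If $\varphi_g(h)\ne0$, then $|h_i-g_i|\le\delta$ for all $i\le N+\ell$. By uniform boundedness, the initial value and inputs belonging to $g$, applied along $h$, produce $G(g)+O(\delta)$. The interpolants thus produce

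$$\tilde G(h)=\sum_g\varphi_g(h)G(g)+O(\delta),$$

uniformly in $h$. Averaging (A.3) shows that its left-hand side, formed with $\tilde Y_0$ and $\tilde G$, is positive definite for small $\delta$. Multiplying the interpolated inputs from the right by $\tilde Y_0^{-1}$ gives a continuous matrix $m$-plan which satisfies (11) with $\tilde Y_0$. Lemma 6 completes the proof. ∎

**Proof of Theorem 3.**

**Step 1: Stability of the realizations.** Consider the recursion (5) for the matrices defined by (13), and let $\delta_k$ be the $\chi_N$-component of $\bar\zeta_k$. Induction on $j=1,\dots,N$, using (12), shows that the $(\chi_j,p_j)$-component of $\bar\zeta_{k+j}$ is

$$\big(\bar\xi_j(S^kh)\,\delta_k,\ \pi_j(S^kh)\,\delta_k\big)\qquad\text{for all }k\ge0.$$

In particular, $\delta_{k+N}=\Phi(S^kh)\delta_k$. By (11) and compactness, the quantity $\delta_k^T\bar Y_0(S^kh)^{-1}\delta_k$ shrinks by a uniform factor less than one when $k$ increases by $N$. So $\delta_k$ decays geometrically, uniformly in $h$, and by the displayed formula so does $\bar\zeta_k$. Since $t_k\le kT_{\max}$, the decay is exponential in $t_k$.

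For $\mathcal D$ this says that the impulsive system with the constant matrices $(F,F_J)$ is stable. For $\mathcal D'$, Lemma 2 shows that (3) is stable with $(\mathcal A,\mathcal A_J)=(E,E_J)$.

**Step 2: Proof of (a).** Use the closed-loop coordinates $\zeta:=\Theta^{-1}\binom xz$ and $e:=w-\Sigma x$. Then $x=\Pi\zeta$ and $\hat\zeta=\zeta+\Theta^{-1}\binom{\Sigma^\dagger e}{0}$. By (14) and (15), the flow and jump matrices of the closed loop are

$$\begin{pmatrix}F&\bullet\\0&E(\vartheta)\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}F_J&\bullet\\0&E_J(\vartheta)\end{pmatrix}. \tag{A.4}$$

The transition matrices from one jump to the next are block triangular and uniformly bounded. Products of their diagonal blocks decay geometrically by Step 1. A product of $k$ consecutive transition matrices is hence $O(k\lambda^k)$ for some $\lambda<1$, which proves stability.

**Step 3: Proof of (b).** A controller (7), initialized with $x_c(0)=0$, is a causal controller with the same rate. Take any causal controller with rate $\gamma>0$ and any $\bar\xi_0$. Put $v_1:=0$ and run the closed loop from $x(0)=A_J\bar\xi_0$. Let $v_{j+1}:=u_J(j)$. For $\tau<T_{\max}$, let $u_j(\tau):=u(t_{j-1}+\tau)$, computed with $h_j$ replaced by $T_{\max}$, and set $u_j(T_{\max}):=0$. By causality this is a $0$-plan with $\bar\xi_j=x(t_j^-)$ for $j\geq1$. By (17), $\mathcal D$ has $0$-plans of rate $\gamma$.

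Now let $(\mathcal A,\mathcal A_J)$ be the closed loop with a controller of memory $m$. Run (5) with $(\mathcal A^T,\mathcal A_J^T)$ from $\binom{\bar\xi_0}{0}$, and partition $\zeta_j=\binom{\xi_j}{\xi_j^c}$. Then $\xi_j$ satisfies (10) for $\mathcal D'$ with the inputs

$$u_j=(BD^c)^T\xi_j+(B^c)^T\xi_j^c,\qquad v_j=(B_JD_J^c)^T\bar\xi_{j-1}+(B_J^c)^T\bar\xi_{j-1}^c.$$

For $m\ge1$ we extend $u_j$ by zero beyond $h_j$. These inputs depend only on $h_1,\dots,h_{j-1+m}$. By Lemma 2, $\mathcal D'$ has $m$-plans of rate $\gamma$. Lemma 11 now gives (b).

**Step 4: Proof of (c).** Adding $\beta I$ to $A$ and $A^c$ multiplies all closed-loop trajectories by $e^{\beta t}$ and leaves $r$ unchanged. So (a) gives $\gamma_{m,N}\le\gamma_m^*$. If the rate $\gamma$ is achievable and $\beta<\gamma-\log(r)/(2NT_{\min})$, then (b), applied to the shifted plant, gives $\beta\le\gamma_{m,N}$. ∎

**Proof of Theorem 4.** For a constant matrix $J$ and a continuous family $H(\tau)$,

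$$JH(\tau)\text{ is contractive}\iff H(\tau)J\text{ is contractive}. \tag{A.5}$$

Indeed, if $P$ certifies the left-hand side, then $J^TPJ+\varepsilon I$ certifies the right-hand side for small $\varepsilon>0$. The converse follows because transposition preserves contractivity.

Suppose level one is feasible. As $\ell=0$, (11) says that $\Phi$ is contractive. One stage of (5) for the system (13) has the form $H(h_1)J$, where $J\zeta=\chi_1$ and $JH=\Phi$. It is contractive by (A.5). For $\mathcal D'$, its transpose is the jump-to-jump transition matrix of $(E,E_J)$. For $\mathcal D$, it equals $e^{Fh_1}F_J$, so $F_Je^{Fh_1}$ is contractive as well. The jump-to-jump transition matrices of (A.4) thus have contractive diagonal blocks. They are then contractive for a suitably scaled block-diagonal $P$, and Lemma 1 gives (4).

Conversely, let $P$ certify that the closed-loop family $\mathcal A_J\Psi$ is contractive, and let $P_{11}$ be its leading $n\times n$ block. The transposed family contracts the norm $\|\cdot\|_{P^{-1}}$, and

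$$\|\xi\|_{P_{11}^{-1}}=\min_{\xi^c}\big\|(\xi,\xi^c)\big\|_{P^{-1}}.$$

Start the transposed recursion from Step 3 above at the minimizing pair, which is linear in $\xi$. This gives a continuous matrix $m$-plan for $\mathcal D'$ satisfying (11) with $N=1$ and $\bar Y_0=P_{11}$.

For $\mathcal D$, define $W\succ0$ by $\|x\|_W=\min_{x_c}\|(x,x_c)\|_P$. Let $H(\tau)x$ be the plant state after the closed loop has flowed for time $\tau$ from the minimizing pair. Choose a matrix $L$ such that $v=Lx$ minimizes $\|A_Jx+B_Jv\|_W$, and put $J:=A_J+B_JL$. The plant state after a closed-loop jump at time $\tau\in\mathbb T$ lies in $A_JH(\tau)x+\operatorname{im}B_J$. Therefore $\|JH(\tau)x\|_W<\|x\|_W$ for $x\ne0$, and $H(\tau)J$ is contractive by (A.5). It is the final value of the continuous matrix $0$-plan formed by $v_1=L$ and the closed-loop flow input. Lemma 6 applies to both plans. ∎

**Proof of Proposition 5.** We embed a rank-one family of the kind known from the analysis of simultaneous contractibility (Ando and Shih, 1998). Let $W_1,\dots,W_p$ be the matrices $se_i^T$, where $s\in\{\pm1\}^r$ and $e_i$ is a standard unit vector. They satisfy $\|W_l\|_\infty=1$ and $W_l^N=\pm W_l$.

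The Hermite–Fejér basis polynomials $f_1,\dots,f_p$ for the Chebyshev nodes $a_1,\dots,a_p$ of $\mathbb T$ are nonnegative on $\mathbb T$, sum to one and satisfy $f_l(a_l)=1$. Hence $W(\tau):=\sum_lf_l(\tau)W_l$ satisfies $\|W(\tau)\|_\infty\le1$ on $\mathbb T$ and $W(a_l)=W_l$.

Write $W(\tau)=C_0e^{A\tau}B_0$ with $A:=D\otimes I_r$ and $B_0:=\mu(0)\otimes I_r$. Both $B_0$ and $C_0$ have rank $r$. Put $A_J:=B_0C_0$ and let $B,C,B_J,C_J$ be zero. Then $r(\mathcal D)=r(\mathcal D')=r$. All products of the matrices $W(h_k)$ are bounded, so $\gamma_m^*\ge0$.

Suppose $\mathcal L(\mathcal D,0,N)$ is feasible for $A+\gamma I$. Then (11) holds with a constant $\bar Y_0$, and

$$C_0\Phi(h)=e^{\gamma t_N}W(h_N)\cdots W(h_1)C_0.$$

Put $Y:=C_0\bar Y_0C_0^T$ and take $h=(a_l,a_l,\dots)$ with $W_l=se_i^T$. We obtain $e^{2\gamma Na_l}Y_{ii}\,ss^T\prec Y$, that is,

$$e^{2\gamma Na_l}\,Y_{ii}\;s^TY^{-1}s<1.$$

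The average of $Y_{ii}\,s^TY^{-1}s$ over $i$ and $s$ is $\operatorname{tr}(Y)\operatorname{tr}(Y^{-1})/r\ge r$. Hence $e^{2\gamma Na_l}<1/r$ for some $l$, and so $\gamma<-\log(r)/(2NT_{\max})$. ∎

**Proof of Theorem 8.** Clearly $\gamma_m^*\le\gamma_\infty^*$. Multiplying all signals by $e^{\beta t}$ preserves causality. It therefore suffices to derive a stabilizing controller (7) from a causal controller with a rate $\gamma>0$. By Step 3 in the proof of Theorem 3 and Lemma 11, $\mathcal L(\mathcal D,0,N)$ is feasible for large $N$. It remains to treat $\mathcal D'$.

Choose $N$ with $Me^{-\gamma NT_{\min}}\le1/2$ and fix $h_1,\dots,h_N$. Let $x(\cdot)$ be a zero-input trajectory of (6) for the reversed dwell-times $h_N,\dots,h_1$, and put $s_j:=t_N-t_{j-1}$. Differentiating $\xi_j(\tau)^Tx(s_j-\tau)$ shows that every solution of (10) for $\mathcal D'$ satisfies

$$\bar\xi_N^Tx(0)=\bar\xi_0^Tx(t_N)+\sum_{j=1}^N\Big(v_j^Ty_J(N+1-j)+\int_0^{h_j}u_j(\tau)^Ty(s_j-\tau)\,d\tau\Big). \tag{A.6}$$

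Let $\mathcal R$ be the subspace of all $\bar\xi_N$ reachable from $\bar\xi_0=0$ with continuous inputs. By (A.6), $\mathcal R^\perp$ consists of the initial states whose measurements vanish on $[0,t_N]$. By (17) with $x(0)=0$, the controller answers zero measurements with zero inputs. For $x(0)\in\mathcal R^\perp$, the zero-input trajectory is thus the closed-loop trajectory on $[0,t_N]$, and $\|x(t_N)\|\le\|x(0)\|/2$.

Choose continuous inputs, linear in $\bar\xi_0$, that cancel the $\mathcal R$-component of $\bar\xi_N$. Inserting $x(0)=\bar\xi_N\in\mathcal R^\perp$ into (A.6) gives $\|\bar\xi_N\|\le\|\bar\xi_0\|/2$. The same matrix inputs, continuously extended to $[0,T_{\max}]$, give $\|\Phi\|<1$ in a neighborhood of $(h_1,\dots,h_N)$. A finite partition of unity on $\mathbb T^N$ combines them into a continuous matrix $N$-plan with $\|\Phi(h)\|<1$ everywhere. By Lemma 6 with $\bar Y_0=I$, the system $\mathcal L(\mathcal D',N,N)$ is feasible, and Theorem 3(a) applies with $m=N$.

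If $\ker C_J\subset\ker A_J$, a constant jump input for $\mathcal D'$ yields $\Phi=0$. If $(A,C)$ is observable, so does a continuous flow input supported in $[0,T_{\min}]$. In both cases $\mathcal L(\mathcal D',0,1)$ is feasible for every shift of $A$, so we can take $m=0$. ∎

**Proof of Proposition 10.** We have $g_\pm'(\tau)=(\alpha\mp f(\tau))/\sin^2\alpha\tau$ with

$$f(\tau):=e^{-\tau/2}\big(\alpha\cos\alpha\tau+\tfrac12\sin\alpha\tau\big).$$

Since $f'(\tau)=-(\alpha^2+\frac14)e^{-\tau/2}\sin\alpha\tau$, the function $f$ decreases on $[0,\pi/\alpha]$ from $\alpha$ to a value above $-\alpha$. So both $g_\pm$ are strictly increasing. As $g_-<g_+$ and $g_-(\tau)\to\infty$ for $\tau\nearrow\pi/\alpha$, the number $T^*$ exists and is unique. For $\tau\in(0,\pi/\alpha)$ and $\kappa\in\mathbb R$,

$$e^{\tau/2}|\kappa\sin\alpha\tau+\cos\alpha\tau|<1\iff g_-(\tau)<\kappa<g_+(\tau). \tag{A.7}$$

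By Lemma 11 and the proof of Theorem 3, a stabilizing controller of memory $m$ exists exactly when $\mathcal D$ has $0$-plans and $\mathcal D'$ has $m$-plans of positive rate. The first condition always holds. Indeed, the controllable pair $(A,B)$ can be steered to zero within $T_{\min}$, after which the register empties.

For $\mathcal D'$, let $(a,b)$ be the first two state components. Jumps leave $b$ unchanged, and for $j>q$ the $j$-th jump adds $v_{j-q}$ to $a$. The subsequent flow maps $b$ to

$$e^{h_j/2}(a\sin\alpha h_j+b\cos\alpha h_j).$$

Let $m=q$. Then $v_{j-q}$ may depend on $h_1,\dots,h_{j-1}$ but not on $h_j$. If $T_{\max}<T^*$, choose $\kappa\in(g_-(T_{\max}),g_+(1/4))$ and enforce $a=\kappa b$ after each jump $j>q$. By (A.7), $b$ decays geometrically, and so do all other states and the inputs. If $T_{\max}\ge T^*$, no $\kappa$ satisfies (A.7) at both $\tau=1/4$ and $\tau=T^*$. Given any plan starting with $b\ne0$, we can apply this to $\kappa=a/b$ and successively select $h_j\in\{1/4,T^*\}$ such that $|b|$ never decreases.

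Let $m>q$. Then $v_{j-q}$ may also depend on $h_j$. If $T_{\max}<\pi/\alpha$, enforcing $a=-b\cot\alpha h_j$ after each jump $j>q$ uses bounded inputs and brings the state to zero after $q+2$ stages. Otherwise the sequence $h_j\equiv\pi/\alpha$ is admissible, and along it $|b|$ grows for every plan starting with $b\neq0$. ∎
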